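# Exact Aggregation Is Not Ideal: Sharp Convergence Conditions for Aggregation-Broadcast in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated Low-Rank Adaptation (LoRA), the server can average the clients' products (Sum-Product, SP) or their factors (Product-Sum, PS). SP is usually treated as the ideal, and the gap between the two as an error of PS. We show that this ranking can be reversed.

We first determine the worst-case error of two general classes of aggregation-broadcast operators from their distance to the mean. Convergence is equivalent to first-order agreement with the mean, and the usual square-root rate to agreement of order 3/2.

We then allow nearly rank-deficient adapters. Every exact operator with a continuous broadcast has worst-case error $\Omega(K^{-1/2})$ after $K$ rounds, even with noiseless gradients and arbitrarily many clients, and SP attains this rate. Under the same assumptions, PS has linear speedup and a noiseless rate of $O(K^{-2/3})$, or $O(1/K)$ with one local step.

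Finally, SP turns strict saddle points into attractors. With the balanced broadcast, this can happen at any generic local minimum of positive rank below the adapter rank, even for identical clients, arbitrarily small noise and vanishing step sizes.

## 1 Introduction

LoRA [2] fine-tunes a frozen weight matrix by adding an adapter $W=BA$, with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times n}$. In federated learning, $m$ clients train the factors locally, and a server combines their uploads $(B_i,A_i)$ into one new pair. Chen et al. [1] call this map an *aggregation-broadcast operator* (ABO) and identify two main types.

**Sum-Product (SP) aggregation.** The server computes $\bar W=\frac1m\sum_iB_iA_i$ and factors its best rank-$r$ approximation, as in FlexLoRA [3].

**Product-Sum (PS) aggregation.** The server broadcasts the means $\bar B$ and $\bar A$. The two aggregates differ by a covariance:

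$$\bar W-\bar B\bar A=\frac1m\sum_i(B_i-\bar B)(A_i-\bar A).\tag{1}$$

Much of the literature regards (1) as a defect of PS and designs methods to remove it [4–6].

**Motivation.** Three questions are raised in [1].

- Which operators make the global model converge?
- Is SP really the fastest?
- How do SP and PS differ in speed?

The weak and strong conditions proposed there do not settle them. The bounds in [1] have the form $D/(\eta T)+M\eta$, where the definition of $M$ forces $M\eta\ge(R^2+G^2)/2$, so they do not tend to zero. Indeed, the operator that copies client 1 satisfies both conditions and ignores all other data.

**Contribution.** We answer the three questions as follows.

- We replace both conditions by necessary and sufficient ones, with matching bounds (Theorems 1 and 2). For operators acting on products, this holds on runs with well-conditioned factors. For operators acting on factors, it holds when clients may regularize their factors. Neither result needs continuity of the operator.
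- We prove a polynomial separation in favor of PS, against every exact operator (Theorem 3). In the hard instances, SVD truncation discards nothing. The slowdown comes from exact averaging itself.
- We show that SP can converge to a strict saddle (Theorems 4 and 5). On a strongly convex quadratic, rank-$r$ SP can stall at the best rank-one model while PS reaches zero loss.

The mechanism is visible after one local step with weight gradients $G_i$. The covariance (1) then equals

$$\frac{\eta^2}{m}\sum_i(G_i-\bar G)W^\top(G_i-\bar G).$$

This term is driven by the large singular values of $W$ and does not shrink with $m$. It can act on directions in which the factors are small, where a gradient step is too weak to oppose it.

**Paper organization.** Section 2 reviews earlier work, Section 3 defines the operators, and Section 4 states the results. All proofs are in the appendix.

## 2 Related Work

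**Federated learning.** Our descent lemma and the resulting bound for PS follow the standard analysis of local SGD [7]. Studying federated methods through their fixed points goes back at least to [8], and the bias of median aggregation is known [9]. We use fixed points to obtain converses for whole classes of operators.

**LoRA.** Single-client rates without bounded factors appear in [10, 11]. Landscape results for LoRA [12] rely on the principle that gradient methods avoid strict saddles [13]. Theorems 4 and 5 show that SP violates this principle.

Related failures are known elsewhere. Riemannian gradient methods can approach nonstationary matrices of lower rank [14], and a rescaled flow is used in [15] to study escape from such points. Gradient noise can make a saddle attractive when noise and step size are large relative to the curvature [16]. Our attractors persist for arbitrarily small noise and step size.

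**LoRA-based federated learning.** The closest work is [1], whose framework we adopt. FedRot-LoRA [6] carries (1) as an additive error, so its bound is best for ideal aggregation. Dependence on products alone is advocated in [17]. FedPA-LoRA [18] obtains a square-root rate under a regularity assumption on the factors. Wang et al. [19] show that the normal part of a local update is of second order, and prove stationarity when the $r$-th singular value is bounded below. Peng et al. [20] attribute failures of product averaging to its components beyond rank $r$. To our knowledge, the converses, the separation and the attractors proved here are new.

## 3 Aggregation-Broadcast Operator

**Notation.** Let $1\le r<\min(d,n)$. Norms are Frobenius unless marked, and $[Y]_r$ is a best rank-$r$ approximation of $Y$. We absorb the pretrained weight into the losses $\mathcal L_i$. For $z=(B,A)$, put

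$$F_i(z)=\mathcal L_i(BA),\qquad F=\frac1m\sum_iF_i,\qquad \mathcal L=\frac1m\sum_i\mathcal L_i.$$

In round $k$, each client starts at $z^{(k)}$, takes $E$ SGD steps of size $\eta$, and uploads $z_i=(B_i,A_i)$. An ABO is a Borel map $\Phi$, and $z^{(k+1)}=\Phi(z_1,\dots,z_m)$. We write $W_i=B_iA_i$ and use bars for client means. There are $K$ rounds and $T=KE$ steps, and we set $\tau=\eta E$.

**Definition 1 (Weak and strong operators).** Let $(B,A)=\Phi(z_1,\dots,z_m)$, and let $R$ be a constant.

- $\Phi$ is *weak* if it depends only on $W_1,\dots,W_m$ and $\|BA-\bar W\|\le R\max_i\|W_i-\bar W\|$.
- $\Phi$ is *strong* if $\|(B,A)-\bar z\|\le R\max_i\|z_i-\bar z\|$.

Uploads differ by $O(\tau)$, so these inequalities are pathwise forms of the two conditions in [1].

**SP-type aggregation-broadcast.** Let $[\bar W]_r=U\Sigma V^\top$. For $a\in[0,1]$, the operator $\mathrm{SP}_a$ returns $(U\Sigma^a,\Sigma^{1-a}V^\top)$. The algorithm in [1] is $\mathrm{SP}_1$, and $\mathrm{SP}_{1/2}$ is the balanced broadcast. Each is weak with $R=1$, because $W_1$ has rank at most $r$.

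**PS-type aggregation-broadcast.** PS returns $\bar z$. It is strong with $R=0$.

## 4 Analysis

### 4.1 Assumption

Theorems 1–3 use the assumptions of [1], with the gradient bound holding almost surely.

**Assumption 1.** Each $\mathcal L_i$ is $L$-smooth.

**Assumption 2.** Stochastic gradients of $\mathcal L_i$ use independent samples and are unbiased. They have norm at most $G$ and variance at most $\zeta^2$, where $0\le\zeta\le G$.

**Assumption 3.** Almost surely, $z^{(0)},\dots,z^{(K)}$ lie in $\mathcal Z=\{z:\|B\|_{\rm op},\|A\|_{\rm op}\le b\}$, where $b\ge2$.

The *worst-case error* of $\Phi$ is

$$\mathcal E(\tau,K)=\sup\ \frac1K\sum_{k<K}\mathbb E\|\nabla F(z^{(k)})\|^2.$$

The supremum is over losses, oracles and initial points satisfying these assumptions. Empty suprema are zero. We also define

$$\lambda(z)=\min\{\sigma_r(B),\sigma_r(A)\}^2,\qquad \mathcal Z_\mu=\{z\in\mathcal Z:\lambda(z)\ge\mu\}.$$

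In Theorems 1–3, the positive constants $c,C,\tau_0$ depend only on $L,G,b,r$, and on $R,\mu$ where these occur. They do not depend on $m,E,K,\zeta,d,n$.

### 4.2 Convergence Results

#### 4.2.1 Sharp Weak and Strong Convergence Conditions

Fix $\mu>0$, and let $\mathcal E_\mu$ be the worst-case error over runs that stay in $\mathcal Z_\mu$. The *defect* of a weak operator is

$$\omega(\delta)=\sup\Big\{\|BA-\bar W\|:\ (B,A)=\Phi(z_1,\dots,z_m)\in\mathcal Z_\mu,\ \max_i\|W_i-BA\|\le\delta\Big\}.$$

**Theorem 1 (Sharp Weak Convergence Theorem).** For every weak operator, every $K$ and every $\tau\le\tau_0$,

$$c\,\frac{\omega(c\tau)^2}{\tau^2}-C\tau^2\ \le\ \mathcal E_\mu(\tau,K)\ \le\ C\left(\frac1{\tau K}+\frac{\eta\zeta^2}{m}+\tau^2+\frac{\omega(C\tau)^2}{\tau^2}\right).\tag{2}$$

For strong operators, no conditioning is needed. Let $\mathcal E_{\rm reg}$ be the worst-case error when each $F_i$ may include an $L$-smooth, $G$-Lipschitz regularizer $\rho_i(z)$. The defect of a strong operator is

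$$\omega(\delta)=\sup\Big\{\|z-\bar z\|:\ z=\Phi(z_1,\dots,z_m)\in\mathcal Z,\ \max_i\|z_i-z\|\le\delta\Big\}.$$

**Theorem 2 (Sharp Strong Convergence Theorem).** For every strong operator, (2) holds with $\mathcal E_{\rm reg}$ in place of $\mathcal E_\mu$.

The regularizers are needed only for the lower bound.

**Corollary 1.** In the setting of either theorem:

1. The error tends to zero as $K\to\infty$ and then $\tau\to0$ if and only if $\omega(\delta)=o(\delta)$.
2. With $\tau=\tau_0K^{-1/2}$, the error is $O(K^{-1/2})$ if and only if $\omega(\delta)=O(\delta^{3/2})$.
3. With $\zeta=0$ and $\tau=\tau_0K^{-1/3}$, the error is $O(K^{-2/3})$ if and only if $\omega(\delta)=O(\delta^2)$.

PS has $\omega=0$, and every $\mathrm{SP}_a$ has $\omega(\delta)=O(\delta^2)$.

Thus SP matches the general guarantee of PS while the factors are well conditioned. We now remove that restriction.

#### 4.2.2 Exact Aggregation Is Slower

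**Definition 2 (Exact operator).** An ABO is *exact* if the following holds whenever $\bar W$ has rank $r$ and $\|\bar W\|_{\rm op}\le2$. The output $(B,A)$ lies in $\mathcal Z$ and satisfies $BA=\bar W$, and the matrices $BB^\top$ and $A^\top A$ are continuous functions of $\bar W$ alone.

Every $\mathrm{SP}_a$ is exact, and remains so under any orthogonal realignment of its output. The definition places no restriction on how a mean of rank above $r$ is compressed.

Let $\mathcal E^*(K)=\inf_{0<\tau\le\tau_0}\mathcal E(\tau,K)$ be the error with the best learning rate.

**Theorem 3 (Separation Theorem).** Let $r\ge2$, $m\ge2$, $E\ge1$ and $\tau\le\tau_0$. Every exact operator satisfies

$$\mathcal E(\tau,K)\ge c\Big(\tau+\min\Big\{1,\frac1{\tau K}\Big\}\Big),\tag{3}$$

even when $\zeta=0$. For every $a\in[0,1]$,

$$cK^{-1/2}\le\mathcal E^*_{\mathrm{SP}_a}(K)\le CK^{-1/2}.$$

In contrast,

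$$\mathcal E^*_{\rm PS}(K)\le C\left(\frac{\zeta}{\sqrt{mT}}+\frac{\mathbf 1_{E>1}}{K^{2/3}}+\frac1K\right).$$

In the worst case, SP gains nothing from more clients, larger batches or more local steps. With exact gradients, it needs $\Theta(\varepsilon^{-4})$ rounds to reach error $\varepsilon^2$. PS needs $O(\varepsilon^{-3})$ rounds, and only $O(\varepsilon^{-2})$ when $E=1$.

**Remark 1.** Discontinuous broadcasts do not close the gap. If "continuous" is deleted from Definition 2, then still $\mathcal E^*(K)\ge cK^{-10/17}$.

**Remark 2.** Assumption 3 does not cause the gap. For $E=1$, the hard instances can be chosen so that PS provably keeps its factors bounded and has error $O(1/K)$ on those same instances.

#### 4.2.3 Exact Aggregation Makes Saddle Points Attractive

The next results concern the limit of training. They are local and do not use Assumptions 1–3.

Let $\mathcal L$ be $C^\infty$, let $1\le q<r$, and put $p=r-q$. We call $W^*$ a *generic rank-$q$ minimum* if two conditions hold:

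- $W^*$ is a critical point of $\mathcal L$ on the manifold of rank-$q$ matrices, with positive definite Hessian on that manifold.
- The singular value decomposition $\nabla\mathcal L(W^*)=\sum_jg_ju_jv_j^\top$ has $g_1>\dots>g_p>g_{p+1}\ge0$.

The balanced rank-$r$ factors of $W^*$ form a strict saddle of $F$. To see this, put $tu_1$ in an unused column of $B$ and $-tv_1^\top$ in the matching row of $A$. The loss falls by $g_1t^2+O(t^4)$.

Let $(u,v)$ be a leading singular pair of $W^*$, and put $H_j=g_j(u_jv^\top+uv_j^\top)$ for $j\le p$.

**Theorem 4 (Attraction Theorem).** Let $W^*$ be a generic rank-$q$ minimum of $\mathcal L$. For every $\kappa>0$ and $E\ge1$, the operator $\mathrm{SP}_{1/2}$ has the following properties.

1. *Identical clients.* Let $m\ge2$ clients independently sample gradients $\nabla\mathcal L(W)+\xi$, where $\xi=\kappa\sum_{j\le p}\epsilon_jH_j+\xi'$. Here the $\epsilon_j$ are independent uniform signs, and $\xi'$ is any independent matrix with bounded, centered, i.i.d. entries. Use step size $\eta_k=(k+k_0)^{-\alpha}$ in round $k$, with $\frac12<\alpha<1$. For every $\varepsilon>0$ and all large $k_0$, there is a nonempty open set of rank-$r$ initial adapters, factored in balanced form, from which
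$$\Pr[W^{(k)}\to W^*]\ge1-\varepsilon.$$
2. *Exact gradients.* Let $2p$ clients have the losses $\mathcal L\pm\kappa\langle H_j,\cdot\rangle$. For every sufficiently small constant $\eta>0$, the iteration on rank-$r$ adapters has an exponentially stable fixed point within $O(\eta)$ of $W^*$.

The one-sided broadcast of [1] is also affected.

**Theorem 5.** Let $r\ge2$, $d=n=2r-1$, $0<g<1$, $\kappa>0$ and $M=\operatorname{diag}(1,0_{r-1},gI_{r-1})$. Give $2(r-1)$ clients the losses

$$\tfrac12\|W-M\|^2\pm\kappa(W_{1j}+W_{j1}),\qquad j=2,\dots,r.$$

With $E=1$, exact gradients and any sufficiently small $\eta>0$, the operator $\mathrm{SP}_1$ has an exponentially stable rank-$r$ fixed point within $O(\eta)$ of $[M]_1$.

**Corollary 2.** Let $r\ge2$, $a\in\{\frac12,1\}$ and $\varepsilon>0$. There are client losses with mean $\mathcal L(W)=\frac12\|W-M\|^2$ such that the following holds for $E=1$, exact gradients and all small $\eta$. From a nonempty open set of initial factors, $\mathrm{SP}_a$ converges to an adapter with loss at least $(1-\frac1r-\varepsilon)\mathcal L(0)$. From almost every point of the same set, PS converges to zero loss.

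## 5 Conclusion

In the two settings of Section 4.2.1, convergence is decided by the order to which an operator agrees with the mean. Near rank deficiency, the choice of mean matters. Keeping the covariance (1) costs polynomially many rounds, removes linear speedup, and can stabilize saddles.

These are worst-case results. The basins constructed in Section 4.2.3 become thin as $\eta\to0$, and we do not claim that the usual random initialization is likely to enter them. Methods that modify the pretrained weights [4, 5] are not ABOs and are not covered.

## A Appendix

### A.1 Additional Notation

Fix $z=(B,A)\in\mathcal Z$ and $W=BA$. Define $\mathcal KY=YA^\top A+BB^\top Y$. Without regularizers, and with $\Gamma=\nabla\mathcal L(W)$,

$$\nabla F(z)=(\Gamma A^\top,B^\top\Gamma),\qquad \|\nabla F(z)\|^2=\langle\Gamma,\mathcal K\Gamma\rangle,\qquad\|\mathcal K\Gamma\|\le C\|\nabla F(z)\|.$$

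**Local steps.** On the unit neighborhood of $\mathcal Z$, each $F_i$ is $C$-smooth and has stochastic gradients of norm at most $C$. For $\tau\le\tau_0$, all local iterates and their products therefore stay within $C\tau$ of $z$ and $W$. By (1),

$$\|\bar W-\bar B\bar A\|\le C\tau^2.\tag{4}$$

For a linear loss $\langle\Gamma,\cdot\rangle$ with $\|\Gamma\|\le G$, the $E$ local steps change the factors by

$$\delta B=-\tau\Gamma A^\top+O(\tau^2),\qquad\delta A=-\tau B^\top\Gamma+O(\tau^2).\tag{5}$$

The final product is

$$\Psi(\Gamma)=W-\tau\mathcal K\Gamma+\mathcal R(\Gamma),\qquad\|\mathcal R(\Gamma)\|\le C\tau^2,\tag{6}$$

where $\mathcal R$ is a polynomial map.

**Gram matrices.** Put

$$\mathcal G=\begin{pmatrix}BB^\top&W\\W^\top&A^\top A\end{pmatrix},\qquad\widehat\Gamma=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}.$$

A step with weight gradient $\Gamma$ acts by

$$\mathcal G\mapsto(I-\eta\widehat\Gamma)\mathcal G(I-\eta\widehat\Gamma).\tag{7}$$

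Hence, without regularizers, the uploaded products and $\|\nabla F(z)\|$ depend on $z$ only through $\mathcal G$.

**Fixed-rank matrices.** Choose orthonormal bases in which $W=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ positive diagonal. A nearby matrix $Y$ has the same rank as $W$ if and only if

$$Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}.\tag{8}$$

The tangent space is $\mathcal T=\{Y:Y_{22}=0\}$, and $\Pi_W$ denotes the orthogonal projection onto it. Truncation to the rank of $W$ is smooth near $W$, with derivative $\Pi_W$ at $W$.

If $z\in\mathcal Z_\mu$, then $\Sigma\succeq\mu I$, the self-adjoint map $\mathcal K$ has range $\mathcal T$, and $\mathcal K\succeq\mu$ on $\mathcal T$. In that case the right side of (8) is $C\delta$-Lipschitz within distance $\delta\le\mu/2$ of $W$.

### A.2 Key lemmas

**Lemma 1 (Descent of the factor mean).** With or without regularizers, a round started at $z\in\mathcal Z$ with $\tau\le\tau_0$ satisfies

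$$\mathbb EF(\bar z)\le F(z)-\frac\tau2\|\nabla F(z)\|^2+C\tau\Big(\frac{\eta\zeta^2}m+\tau^2\mathbf 1_{E>1}\Big).$$

**Lemma 2 (Spurious fixed points).** There are constants $\Lambda,\lambda_0,c>0$ with the following property. Suppose $m\ge2$, $z\in\mathcal Z$, $\|BA\|_{\rm op}=1$ and $\Lambda\tau\le\lambda(z)\le\lambda_0$. Then there are linear losses, with gradients of norm at most $G$, for which a round started at $z$ gives

$$\bar W=BA\qquad\text{and}\qquad\|\nabla F(z)\|^2\ge c\,\tau^2/\lambda(z).$$

The third lemma magnifies the small singular values by $1/\eta$. Write $|X|=(X^\top X)^{1/2}$. Let $P_X$ and $Q_X$ project onto the orthogonal complements of the column and row spaces of $X$. Define the smooth manifold

$$\mathcal B=\{(X,S):\operatorname{rank}X=q,\ \operatorname{rank}S=p,\ S=P_XSQ_X\}.$$

**Lemma 3 (Rescaled round).** Fix $m$ and $E$. Suppose client $i$ uses the gradient $\nabla\mathcal L+\xi_{i,t}$ in local step $t$, with all $\xi_{i,t}$ in a bounded set. Near any point of $\mathcal B$, and for small $|\eta|$, there is a smooth map $(\eta,X,S,\xi)\mapsto(X^+,S^+)\in\mathcal B$ with the following properties.

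- At $\eta=0$, it returns $(X,S)$.
- For $\eta>0$, one round of $\mathrm{SP}_{1/2}$ takes the adapter $X+\eta S$ to $X^++\eta S^+$.
- With $P=P_X$, $Q=Q_X$, $\xi_i=\frac1E\sum_t\xi_{i,t}$ and $\Gamma=\nabla\mathcal L(X)+\bar\xi$,

$$X^+=X-\eta E\big(\Gamma|X|+|X^\top|\Gamma\big)+O(\eta^2),\tag{9}$$

$$PS^+Q=S+\eta E\big(\Pi_S\mathcal C-P\Gamma Q|S|-|S^\top|P\Gamma Q\big)+O(\eta^2),\tag{10}$$

where $\mathcal C=\frac Em\sum_iP(\xi_i-\bar\xi)X^\top(\xi_i-\bar\xi)Q$.

### A.3 Proof of Theorems 1 and 2 and Corollary 1

**Upper bounds.** Let one round take $z$ to $z^+$, with products $W$ and $W^+$. We claim that

$$F(z^+)\le F(\bar z)+C(\|\nabla F(z)\|+\tau)\|e\|,\qquad\|e\|\le\omega(C\tau)+C\tau^2,\tag{11}$$

for a suitable error $e$.

For a strong operator, take $e=z^+-\bar z$. Definition 1 places $z^+$ within $C\tau$ of every upload, so $\|e\|\le\omega(C\tau)$. Smoothness gives (11).

For a weak operator, take $e=W^+-\bar B\bar A$. Definition 1 places $W^+$ within $C\tau$ of every $W_i$, so (4) gives the bound on $\|e\|$. Both $W^+$ and $\bar B\bar A$ are within $C\tau$ of $W$ and satisfy (8). Hence $\|e-\Pi_We\|\le C\tau\|e\|$, and

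$$\langle\nabla\mathcal L(W),e\rangle\le\mu^{-1/2}\|\nabla F(z)\|\,\|e\|+C\tau\|e\|.$$

Smoothness of $\mathcal L$ again gives (11).

By Young's inequality, the error term in (11) is at most $\frac\tau4\|\nabla F(z)\|^2+C\omega(C\tau)^2/\tau+C\tau^3$. Add Lemma 1 and sum over rounds. Since $F$ varies by at most $C$ on $\mathcal Z$, the upper bound in (2) follows.

**Lower bounds.** We start the clients at an *output* of $\Phi$ and choose losses that lead them back to the corresponding inputs.

For a strong operator, take a configuration in the definition of $\omega(G\tau)$, with output $z$. Put $\mathcal L_i=0$ and $\rho_i(y)=\langle z-z_i,y\rangle/\tau$. Starting at $z$, client $i$ ends exactly at $z_i$. Thus $z$ is a fixed point, and $\nabla F(z)=(z-\bar z)/\tau$. Taking the supremum gives $\mathcal E_{\rm reg}\ge\omega(G\tau)^2/\tau^2$.

For a weak operator, take a configuration in the definition of $\omega(c\tau)$, with output $z\in\mathcal Z_\mu$ and product $W$. For each $i$, consider the continuous map

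$$\Gamma\mapsto(\tau\mathcal K)^{-1}\Pi_W\big(W-W_i+\mathcal R(\Gamma)\big)$$

on the ball of radius $G$ in $\mathcal T$. Its values have norm at most $(c+C\tau)/\mu$, which is at most $G$ for small $c$ and $\tau_0$. Brouwer's theorem gives a fixed point $\Gamma_i$.

By (6), $\Pi_W\Psi(\Gamma_i)=\Pi_WW_i$. Both $\Psi(\Gamma_i)$ and $W_i$ satisfy (8), so they are equal. Since $\Phi$ depends only on products, $z$ is a fixed point for the losses $\langle\Gamma_i,\cdot\rangle$. Averaging (6) gives

$$\|W-\bar W\|\le C\tau\|\nabla F(z)\|+C\tau^2.$$

Square this inequality and take the supremum. ∎

**Corollary 1.** Part 1 and the sufficiency in parts 2 and 3 follow directly from (2). For necessity, (2) gives $\omega(c\tau)^2=O(\tau^3)$ or $O(\tau^4)$, respectively, along the stated values of $\tau$. Consecutive values differ by a factor of at most 2, and $\omega$ is monotone. So the bounds hold for all small $\delta$.

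For SP, suppose all $W_i$ are within $\delta\le\mu/2$ of the output product. By (8), $\bar W_{22}$ and $\bar W_{21}\bar W_{11}^{-1}\bar W_{12}$ are both $O(\delta^2)$. Thus $\bar W$ is within $O(\delta^2)$ of a rank-$r$ matrix, and $\omega(\delta)=O(\delta^2)$. ∎

### A.4 Proof of lemmas

#### A.4.1 Proof of Lemma 1

Write $\bar z=z-\tau\nabla F(z)+\beta+\nu$, where

$$\beta=-\frac\eta m\sum_{i,t}\big(\nabla F_i(z_{i,t})-\nabla F_i(z)\big)$$

is the drift along the local iterates $z_{i,t}$, and $\nu$ collects the gradient noise. We have $\|\beta\|\le C\tau^2\mathbf 1_{E>1}$. The $mE$ noise terms are martingale differences, so $\mathbb E\nu=0$ and $\mathbb E\|\nu\|^2\le C\tau\eta\zeta^2/m$. By smoothness,

$$\mathbb EF(\bar z)\le F(z)-(\tau-C\tau^2)\|\nabla F(z)\|^2+\|\nabla F(z)\|\,\mathbb E\|\beta\|+C\,\mathbb E(\|\beta\|^2+\|\nu\|^2).$$

Young's inequality finishes the proof. ∎

#### A.4.2 Proof of Lemma 2

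After transposing if necessary, $\lambda:=\lambda(z)=\sigma_r(B)^2$. Let $\mathcal V$ be the space of $d\times n$ matrices whose columns lie in the column space of $B$. The map $\mathcal K$ preserves $\mathcal V$ and satisfies $\mathcal K\succeq\lambda$ there. If $\Gamma\in\mathcal V$, local training keeps the columns of the left factor in the column space of $B$. Hence $\mathcal R(\Gamma)\in\mathcal V$.

Choose unit vectors with

$$BB^\top x=\lambda x,\qquad Ay=0,\qquad Wv=u,\qquad W^\top u=v.$$

Then $v\perp y$. Put $h=G/4$ and $H=h(xv^\top+uy^\top)\in\mathcal V$. We have $\|H\|\le G/2$ and

$$x^\top HW^\top Hy=h^2.$$

Choose $\epsilon_i\in\{-1,0,1\}$ with sum zero and at most one zero entry. Then $\frac1m\sum_i\epsilon_i^2\ge\frac23$.

**The fixed point.** On the ball of radius $G/2$ in $\mathcal V$, the map

$$\Gamma\mapsto(\tau\mathcal K)^{-1}\frac1m\sum_i\mathcal R(\Gamma+\epsilon_iH)$$

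has values of norm at most $C\tau/\lambda\le C/\Lambda$. For large $\Lambda$, Brouwer's theorem gives a fixed point $\Gamma$ with $\|\Gamma\|\le C/\Lambda$. Give client $i$ the linear loss with gradient $\Gamma_i=\Gamma+\epsilon_iH$. By (6), $\bar W=W$.

**The gradient.** For client $i$,

$$\mathcal R(\Gamma_i)=\delta B\,\delta A+(\delta B+\tau\Gamma_iA^\top)A+B(\delta A+\tau B^\top\Gamma_i).$$

Multiply by $x^\top$ on the left and $y$ on the right. The middle term vanishes because $Ay=0$. The last is $O(\sqrt\lambda\,\tau^2)$ by (5), because $\|B^\top x\|=\sqrt\lambda$. The first equals $\tau^2x^\top\Gamma_iW^\top\Gamma_iy+O(\tau^3)$. Therefore

$$\tau\lambda\,x^\top\Gamma y=\tau x^\top(\mathcal K\Gamma)y\ge\tau^2\Big(\tfrac23h^2-C\big(\Lambda^{-1}+\sqrt\lambda+\tau\big)\Big)\ge\tfrac12\tau^2h^2$$

for large $\Lambda$ and small $\lambda_0$. The global weight gradient is $\Gamma$, so

$$\|\nabla F(z)\|\ge\|B^\top\Gamma\|\ge\sqrt\lambda\,x^\top\Gamma y\ge\frac{h^2\tau}{2\sqrt\lambda}.\qquad∎$$

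#### A.4.3 Proof of Lemma 3

**Smoothness.** Balanced factors of $X$ have Gram matrix

$$\mathcal G(X)=\begin{pmatrix}|X^\top|&X\\X^\top&|X|\end{pmatrix}.$$

It has the same rank as $X$ and is smooth on each fixed-rank manifold. For $(X,S)\in\mathcal B$ and $\eta>0$, orthogonality gives $\mathcal G(X+\eta S)=\mathcal G(X)+\eta\mathcal G(S)$.

Use this right side to initialize (7) for all small real $\eta$. Every local iterate is then smooth in $(\eta,X,S,\xi)$. Client $i$ ends with Gram matrix $M_i(\mathcal G(X)+\eta\mathcal G(S))M_i^\top$, where

$$M_i=I-\eta E\,\widehat{\Gamma_i}+O(\eta^2),\qquad\Gamma_i=\nabla\mathcal L(X)+\xi_i.$$

Taking upper right blocks gives $W_i=X_i+\eta S_i$, where $X_i$ has rank $q$ and

$$\begin{aligned}X_i&=X-\eta E(\Gamma_i|X|+|X^\top|\Gamma_i)+O(\eta^2),\\ S_i&=S-\eta E(\Gamma_i|S|+|S^\top|\Gamma_i)+O(\eta^2).\end{aligned}$$

Put $N=\bar W$ and $X^+=[N]_q$. Since $N=X$ at $\eta=0$, the matrix $X^+$ is smooth. Differentiating the truncation gives (9).

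The smooth function $N-X^+$ vanishes at $\eta=0$. It therefore equals $\eta Y$ for a smooth $Y$, and $Y=S$ at $\eta=0$. Put $S^+=[Y]_p$, which is also smooth. The row and column spaces of $Y$ are orthogonal to those of $X^+$. So $(X^+,S^+)\in\mathcal B$ and $[N]_r=X^++\eta S^+$.

**Expansion.** Use blocks in which $X=\operatorname{diag}(\Sigma,0)$. The off-diagonal blocks of $X_i$ are $-\eta E(\Gamma_i)_{21}\Sigma$ and $-\eta E\Sigma(\Gamma_i)_{12}$, up to $O(\eta^2)$. By (9), the same holds for $X^+$ with $\Gamma$ in place of $\Gamma_i$. Both matrices have rank $q$, so (8) gives

$$\begin{aligned}(X_i)_{22}&=\eta^2E^2(\Gamma_i)_{21}\Sigma(\Gamma_i)_{12}+O(\eta^3),\\ (X^+)_{22}&=\eta^2E^2\,\Gamma_{21}\Sigma\Gamma_{12}+O(\eta^3).\end{aligned}$$

Substitute these into $\eta Y=\frac1m\sum_i(X_i+\eta S_i)-X^+$. Since $\Gamma$ is the mean of the $\Gamma_i$,

$$PYQ=S+\eta E\big(\mathcal C-P\Gamma Q|S|-|S^\top|P\Gamma Q\big)+O(\eta^2).$$

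Finally, $S^+=S+\Pi_S(Y-S)+O(\eta^2)$. The projection $\Pi_SY=Y-P_SYQ_S$ commutes with $Y\mapsto PYQ$ and fixes the two gradient terms. This proves (10). ∎

### A.5 Proof of Theorem 3 and Remarks 1 and 2

**The term $\tau$ in (3).** For $0<t\le1$, let $W(t)$ be the rectangular diagonal matrix with $r$ nonzero entries $1,\dots,1,t$. Let $z(t)$ be an output of $\Phi$ when $\bar W=W(t)$. The inequalities

$$\sigma_r(B)\sigma_r(A)\le\sigma_r(BA)\le b\min\{\sigma_r(B),\sigma_r(A)\}$$

give

$$t^2/b^2\le\lambda(z(t))\le t.\tag{12}$$

By exactness, $\lambda(z(t))$ is continuous in $t$. So for $\tau\le\tau_0$, some $t$ has $\lambda(z(t))=\Lambda\tau\le\lambda_0$.

Start at this $z(t)$ with the losses from Lemma 2. Then $\bar W=W(t)$, so the broadcast lies in $\mathcal Z$ and has the same Gram matrix as $z(t)$. By (7), this repeats in every round. Hence $\|\nabla F(z^{(k)})\|^2\ge c\tau$ for all $k$.

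**The second term in (3).** Let $\chi$ be smooth, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. Start at $z(1)$, and give every client the loss

$$\gamma\,(Y_{11}-1)\,\chi(\|Y-W(1)\|),$$

where $Y_{11}$ is the first entry of $Y$. Assumptions 1 and 2 hold for a small constant $\gamma>0$.

The product moves by at most $C\tau$ per round and stops moving once its distance from $W(1)$ reaches $\frac12$. By induction, it keeps rank $r$ and operator norm at most 2, so Assumption 3 holds. For $k\le c/\tau$, it is within $\frac14$ of $W(1)$, and there

$$\|\nabla F\|^2=\gamma^2(\|Ae_1\|^2+\|B^\top e_1\|^2)\ge2\gamma^2e_1^\top BAe_1\ge\gamma^2.$$

The two instances together prove (3). Minimizing over $\tau$ gives $\mathcal E^*(K)\ge cK^{-1/2}$.

**Upper bounds.** Since $\bar B\bar A$ has rank at most $r$, (4) gives

$$\|[\bar W]_r-\bar B\bar A\|\le2\|\bar W-\bar B\bar A\|\le C\tau^2.$$

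So SP satisfies $F(z^+)\le F(\bar z)+C\tau^2$. Summing Lemma 1 over rounds yields

$$\mathcal E_{\mathrm{SP}_a}\le C\Big(\frac1{\tau K}+\tau\Big),\qquad\mathcal E_{\rm PS}\le C\Big(\frac1{\tau K}+\frac{\tau\zeta^2}{mE}+\tau^2\mathbf 1_{E>1}\Big).$$

Optimizing over $\tau\le\tau_0$ proves the theorem. ∎

**Remark 1.** Take $t=\tau^{4/7}$ and $\lambda=\lambda(z(t))$. If $\lambda\ge\Lambda\tau$, Lemma 2 and (12) give error at least $c\tau^2/t=c\tau^{10/7}$.

Otherwise, apply Lemma 2 with $\tau'=\lambda/\Lambda$ and multiply the losses by $\tau'/\tau$. Running the scaled losses with $\tau$ reproduces the same local iterates. The error is then at least $c\lambda^3/\tau^2\ge c\tau^{10/7}$, by (12). Balancing against $1/(\tau K)$ gives $K^{-10/17}$. ∎

**Remark 2.** Apply Lemma 2 with a smaller constant in place of $G$, and replace each linear loss by $\langle\Gamma_i,Y-W\rangle\chi(\|Y-W\|)$. This leaves the run of the exact operator unchanged.

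For $E=1$, PS is gradient descent on $F$. On either hard instance, its product keeps operator norm at most 2 because of the cutoff. One step changes $D=B^\top B-AA^\top$ by at most $\eta^2\|\nabla F\|^2$, since the first-order terms cancel.

While both factors have squared operator norm at most $b^2+3$, descent gives $\sum_k\eta\|\nabla F\|^2\le C$. For a small constant $\eta$, it follows that $\|D\|_{\rm op}\le b^2+1$. The identity $(BB^\top)^2=WW^\top+BDB^\top$ then gives $\|B\|_{\rm op}^2\le b^2+3$, and the same argument applies to $A$. By induction, these bounds hold in every round, and the error is $O(1/K)$. ∎

### A.6 Proof of Theorem 4

Constants in this subsection may depend on the instance.

**Step 1: the mean field.** Both parts fit Lemma 3. Differentiate its map at $\eta=0$, take the expectation over the noise, and divide by $E$. This defines a smooth vector field $f$ on $\mathcal B$. By (9), its first component is

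$$\dot X=-\nabla\mathcal L(X)|X|-|X^\top|\nabla\mathcal L(X).\tag{13}$$

Put $G^*=\nabla\mathcal L(W^*)$, $P=P_{W^*}$ and $Q=Q_{W^*}$. Criticality means $G^*=PG^*Q$, so (13) vanishes at $W^*$. The fibre $\{X=W^*\}$ is therefore invariant, and $\dot S=P\dot SQ$ on it. By (10),

$$\dot S=\Pi_S\mathcal C^*-G^*|S|-|S^\top|G^*,\tag{14}$$

where $\mathcal C^*$ is the expectation of $\mathcal C$ at $X=W^*$.

To compute $\mathcal C^*$, note that

$$PH_jW^{*\top}H_lQ=\|W^*\|_{\rm op}\,g_jg_l\,u_jv_l^\top.$$

Also, $\mathbb E[\xi'W^{*\top}\xi']$ is a multiple of $W^*$, which $P$ annihilates. Hence

$$\mathcal C^*=c_*\sum_{j\le p}g_j^2u_jv_j^\top.$$

Here $c_*=(1-\frac1m)\kappa^2\|W^*\|_{\rm op}$ in part 1, and $c_*=E\kappa^2\|W^*\|_{\rm op}/p$ in part 2. In both cases $c_*>0$, and $f$ vanishes at $(W^*,S^*)$, where

$$S^*=\sum_{j\le p}s_ju_jv_j^\top,\qquad s_j=c_*g_j/2.$$

**Step 2: this equilibrium is a sink.** Equation (13) does not involve $S$, so the Jacobian of $f$ is block triangular.

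The $X$ block is minus the product of two positive definite operators on the tangent space at $W^*$. They are $Y\mapsto Y|W^*|+|W^{*\top}|Y$ and the Hessian of $\mathcal L$ on the rank-$q$ manifold. Its eigenvalues are therefore negative.

For the $S$ block, use singular bases of $G^*$ within the ranges of $P$ and $Q$, and put $s_j=0$ for $j>p$. A tangent perturbation $\Delta$ has free entries $\Delta_{jl}$ with $\min(j,l)\le p$. The term $\Pi_S\mathcal C^*=\mathcal C^*-P_S\mathcal C^*Q_S$ has zero derivative at $S^*$, because $P_{S^*}\mathcal C^*=0$ and $\mathcal C^*Q_{S^*}=0$.

Differentiating $|S|^2=S^\top S$ and $|S^\top|^2=SS^\top$ gives

$$(\delta|S|)_{jl}=\frac{s_j\Delta_{jl}+s_l\Delta_{lj}}{s_j+s_l},\qquad(\delta|S^\top|)_{jl}=\frac{s_l\Delta_{jl}+s_j\Delta_{lj}}{s_j+s_l}.$$

The linearization of (14) is $\dot\Delta_{jl}=-g_j(\delta|S|)_{jl}-g_l(\delta|S^\top|)_{jl}$. For $j\le p$ and $l>j$, it has the following eigen-coordinates.

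| Coordinate | Eigenvalue |
|---|---|
| $\Delta_{jj}$ | $-2g_j$ |
| $\Delta_{jl}+\Delta_{lj}$ | $-(g_j+g_l)$ |
| $\Delta_{jl}-\Delta_{lj}$ | $-(g_j-g_l)(s_j-s_l)/(s_j+s_l)$ |
| $\Delta_{jl}$ or $\Delta_{lj}$, when $d\ne n$ and only one exists | $-g_j$ |

All are negative, because $g_j>g_l$ and $s_j>s_l$.

Choose a chart $\theta$ of $\mathcal B$ centered at $(W^*,S^*)$. For small $\eta>0$, the map $(X,S)\mapsto X+\eta S$ sends small open neighborhoods of this point to open sets of rank-$r$ matrices. Indeed, it has the continuous inverse $W\mapsto([W]_q,(W-[W]_q)/\eta)$.

**Step 3: exact gradients.** By Lemma 3, $(\theta^+-\theta)/\eta$ extends smoothly to $\eta=0$, where it equals $Ef(\theta)$. The implicit function theorem gives a fixed point $\theta_\eta=O(\eta)$. The Jacobian of the round at this point is $I+\eta(E\,Df(0)+O(\eta))$. Its spectral radius is below 1 for small $\eta>0$. This proves part 2.

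**Step 4: vanishing step sizes.** We use the standard supermartingale argument of stochastic approximation. Write $W^{(k)}=X_k+\eta_kS_k$, and let $\theta_k$ be the coordinates of $(X_k,S_k)$.

Passing from $\eta_k$ to $\eta_{k+1}$ multiplies $S^+$ by $1+O(1/(k+k_0))$. Also $\eta_k^2\le1/(k+k_0)$. Near $\theta=0$, Lemma 3 therefore gives

$$\theta_{k+1}=\theta_k+\eta_kEf(\theta_k)+\eta_k\nu_k+O\big(1/(k+k_0)\big),$$

where the $\nu_k$ are bounded martingale differences.

By Step 2 and Lyapunov's theorem, there are a positive definite quadratic form $V$ and a $\delta>0$ such that $\langle\nabla V,Ef\rangle\le-2cV$ on $\{V\le\delta\}$. Write $V_k=V(\theta_k)$. While $V_k\le\delta$,

$$\mathbb E_kV_{k+1}\le(1-2c\eta_k)V_k+\frac{C\sqrt{V_k}}{k+k_0}+C\eta_k^2\le(1-c\eta_k)V_k+e_k,$$

where

$$e_k=C\big((k+k_0)^{-2\alpha}+(k+k_0)^{\alpha-2}\big).$$

Since $\frac12<\alpha<1$, the sum $\sum_ke_k$ is finite and tends to zero as $k_0\to\infty$.

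Stop the process when $V_k$ first exceeds $\delta$. The stopped process $V_k+\sum_{j\ge k}e_j$ is a nonnegative supermartingale. So the probability of ever stopping is at most $(V_0+\sum_ke_k)/\delta$. This is at most $\varepsilon$ when $V_0<\varepsilon\delta/2$ and $k_0$ is large.

On the event of never stopping, $V_k$ converges and $\sum_k\eta_kV_k<\infty$ almost surely. Since $\sum_k\eta_k=\infty$, the limit is zero. Thus $(X_k,S_k)\to(W^*,S^*)$, and $W^{(k)}\to W^*$. ∎

### A.7 Proof of Theorem 5 and Corollary 2

Under $\mathrm{SP}_1$, we have $BB^\top=WW^\top$, and $A^\top A$ is the projector $J$ onto the row space of $W$. Let $\Gamma=W-M$. Write the client gradients as $\Gamma+H_i$, so that $\sum_iH_i=0$. One round sends $W$ to $[N(W)]_r$, where

$$N(W)=W-\eta(\Gamma J+WW^\top\Gamma)+\eta^2\Big(\Gamma W^\top\Gamma+\frac1m\sum_iH_iW^\top H_i\Big).\tag{15}$$

Use blocks of sizes $r$ and $r-1$, and put $M_1=e_1e_1^\top\in\mathbb R^{r\times r}$. The last average in (15) depends only on the upper left block $X$ of $W$ and is supported in that block. Call it $\mathcal H(X)$. The linear map $\mathcal H$ preserves diagonal matrices, and $\mathcal H(M_1)=c_*(I-M_1)$ with $c_*=\kappa^2/(r-1)$.

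**The fixed point.** For invertible $X$, we have $N(\operatorname{diag}(X,0))=\operatorname{diag}(\varphi(X),0)$. With $D=X-M_1$,

$$\varphi(X)=X-\eta(I+XX^\top)D+\eta^2\big(DX^\top D+\mathcal H(X)\big).$$

The polynomial $(\varphi(X)-X)/\eta$ vanishes at $(\eta,X)=(0,M_1)$. Its derivative in $X$ there is $\Delta\mapsto-(I+M_1)\Delta$, which is invertible. The implicit function theorem, applied to diagonal matrices, gives a diagonal fixed point

$$X=M_1+\eta c_*(I-M_1)+O(\eta^2).$$

This matrix is invertible for small $\eta>0$, so $\operatorname{diag}(X,0)$ is a fixed point of $\mathrm{SP}_1$.

**Stability.** At this point, the derivative of truncation deletes the lower right block. A perturbation $\Delta$ of the upper left block stays in that block and is mapped to $\Delta-\eta(I+M_1)\Delta+O(\eta^2\|\Delta\|)$. This is a contraction.

Now perturb the off-diagonal blocks by $W_{12}=XY$ and $W_{21}=Z$. To first order,

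$$J=\begin{pmatrix}I&Y\\Y^\top&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}D&XY\\Z&-gI\end{pmatrix},\qquad WW^\top=\begin{pmatrix}X^2&XZ^\top\\ZX&0\end{pmatrix}.$$

Substitution into (15) leaves the diagonal blocks unchanged to first order and gives

$$\begin{aligned}Y^+&=(I-\eta X^{-1}D)\big((I-\eta X^2)Y+\eta gZ^\top\big),\\ Z^+&=\big((1-\eta)Z+\eta gY^\top\big)(I-\eta XD).\end{aligned}$$

At the fixed point, $X^{-1}D=I-M_1+O(\eta^2)$, $X^2=M_1+O(\eta^2)$ and $XD=O(\eta^2)$. So $(Y,Z^\top)$ is transformed by

$$\begin{pmatrix}1-\eta&\eta g\\\eta g&1-\eta\end{pmatrix}\otimes I+O(\eta^2).$$

The operator norm is at most $1-\eta(1-g)+O(\eta^2)$, which is below 1 for small $\eta$. This proves Theorem 5. ∎

**Corollary 2.** For $a=1$, use Theorem 5 with $g$ close to 1.

For $a=\frac12$, let $M$ have rank $r$, with distinct nonzero singular values close to 1. On the rank-one manifold, the Hessian of $\mathcal L$ at $[M]_1$ has smallest eigenvalue $1-\sigma_2(M)/\sigma_1(M)>0$. So $[M]_1$ is a generic rank-one minimum, and part 2 of Theorem 4 applies.

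In both cases, $\mathcal L([M]_1)/\mathcal L(0)$ can be made arbitrarily close to $1-1/r$. Truncation is continuous near a rank-$r$ matrix. Hence all initial factors close enough to those of the stable fixed point enter its basin after one round. We may take these initial factors in a bounded set independent of $\eta$.

With $E=1$, the linear client terms cancel under PS, which becomes gradient descent on $\frac12\|BA-M\|^2$. For this function, Josz [21] proves the following. Given a bounded set of initial points, for every sufficiently small constant step size, gradient descent converges to a global minimum from almost every point of that set. The minimum is zero because $M$ has rank $r$. ∎
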